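# How Much Dependence Does Open-Ended Learning Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhu, and Van Roy call a bandit open-ended if some agent earns rewards whose information cost, the *bit-equivalent*, grows linearly in time. They bound its average by $\log T$ when the arm means are i.i.d., and they hypothesize that independence alone rules out open-endedness. We prove this hypothesis, with the same bound, and determine how far it extends. If each arm is independent of any $T$ arms outside a neighborhood of size $\Delta$, the average bit-equivalent is at most $\log T+2\log\Delta+2$. The coefficient of $\log\Delta$ is optimal. Open-endedness therefore requires neighborhoods that grow exponentially with the horizon. We construct an open-ended bandit that meets this threshold. Its arm means are uniform on $[0,1]$ and $k$-wise independent, for any prescribed $k$. In this environment, truncated Thompson sampling attains at most logarithmic growth under every truncation schedule.

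## 1 Introduction

An agent can keep improving without learning much. With infinitely many i.i.d. arms, it finds better arms simply by trying new ones, yet naming the best of $T$ arms takes only $\log T$ nats. Xu, Zhu, and Van Roy [2026] make this distinction precise. They measure a reward level by the least information needed to attain it, and they call an environment open-ended if an agent can make this quantity grow linearly.

Their examples lie at two extremes. Bandits with i.i.d. arm means are not open-ended. Their insatiable linear bandit is open-ended, and in it every nonzero action is correlated with infinitely many others. They hypothesize that independent means always preclude open-endedness, and they suggest weak coupling across arms as the reason.

Their proof for i.i.d. means relabels the arms in order of first use. This is not possible when the arms have different priors, since an observation can then change which untried arms are worth trying. Nor can one bound the information in the agent's own action. An agent that uses a noiseless reward as the address of its next arm can make that information infinite. We instead construct a different action that earns exactly the same expected reward and uses little information. The construction extends to dependent arms, which lets us identify how much coupling open-endedness needs.

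**Contributions.**

1. We prove that independent arm means, with arbitrary priors and noise, limit the average bit-equivalent to $\log T$ (Section 3.1).
2. We bound the bit-equivalent under an arbitrary prior by the degree of a dependency graph, and we show that the coefficient of the degree term is optimal. Every open-ended bandit with countably many arms has exponentially growing degree (Section 3.2).
3. We construct an open-ended bandit with $k$-wise independent uniform means whose degree grows only exponentially. Truncated Thompson sampling fails in it, while a decoding agent succeeds (Section 4).

## 2 Problem Formulation

Logarithms are natural. The action set $\mathcal A$ is finite or countable, and $\theta=(\theta_a)_{a\in\mathcal A}$ is a random vector of arm means. In round $t=0,1,\dots$, an agent $\pi$ draws an arm $A_t$ based on the history $H_t$ and observes
$$R_{t+1}=r(A_t,\theta_{A_t},W_{t+1}).$$
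The noise variables $W_t$ are i.i.d. and independent of $\theta$, and a pull of arm $a$ has conditional mean $\theta_a$. The noise may be absent, and its effect may differ across arms. We consider agents with integrable rewards and write $\rho_t=\mathbb E_\pi[R_{t+1}]$.

Following Xu et al. [2026], the *bit-equivalent* and its average are
$$B_\rho=\inf\{\mathbb I(\theta;A):\mathbb E[\theta_A]\ge\rho\},\qquad \overline B_T(\pi)=\frac1T\sum_{t=0}^{T-1}B_{\rho_t}.$$
The infimum ranges over all random arms $A$ jointly distributed with $\theta$. An environment is *open-ended* if $\overline B_T(\pi)=\Omega(T)$ for some agent $\pi$.

Before round $t$, an agent has seen at most $t$ arms. We therefore measure only the dependence that is visible through that many arms. For an undirected graph on $\mathcal A$, let $N[a]$ consist of $a$ and its neighbors.

**Definition (Dependence degree).** Let $t\ge1$. A graph on $\mathcal A$ is a *$t$-local dependency graph* if $\theta_a$ is independent of $(\theta_b)_{b\in S}$ whenever $|S|\le t$ and $S\cap N[a]=\emptyset$. The *dependence degree* $\Delta_t$ is the least value of $\sup_a|N[a]|$ over such graphs. It may be infinite.

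The degree $\Delta_t$ is nondecreasing in $t$. It equals $1$ exactly when any $t+1$ of the means are mutually independent.

## 3 Weakly Coupled Bandits Are Not Open-Ended

The table summarizes our results. Proofs for this section appear in Appendix A.

| Arm means | Average bit-equivalent | Can be open-ended? |
|---|---|---|
| i.i.d. | at most $\log T$ [Xu et al., 2026] | No |
| Independent | at most $\log T$ (Theorem 2) | No |
| $\Delta_T=e^{o(T)}$ | $o(T)$ (Theorem 3) | No |
| Uniform, $k$-wise independent, $\Delta_T=e^{O(T)}$ | can be $\Theta(T)$ (Theorem 6) | Yes |

Our main tool compares two measures of information. For a random arm $A$, put $p_a=\mathbb P(A=a)$ and $f_a=\mathbb P(A=a\mid\theta_a)$, and define
$$D(A)=\sum_{a:\,p_a>0}\mathbb E\Big[f_a\log\frac{f_a}{p_a}\Big].$$
This measures what the choice reveals about the chosen arm alone. In contrast, $\mathbb I(\theta;A)$ also counts what it reveals about all other arms. The next lemma shows that nearly all of this excess can be removed at no cost in reward.

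**Lemma 1 (Selection lemma).** *For every random arm $A$, there is a random arm $A'$ such that $(A',\theta_{A'})$ has the same law as $(A,\theta_A)$ and*
$$\mathbb I(\theta;A')\le D(A)+c.$$
*Here $c=1$ if the means are mutually independent, and $c=2+\log\Delta_1$ in general.*

The constant $1$ is optimal. To see this, let the means be i.i.d. Bernoulli$(p)$ and let $A$ be the first arm with mean one. The law of $(A,\theta_A)$ forces $A'=A$. We have $D(A)=\log(1/p)$, while $\mathbb I(\theta;A)=\log(1/p)+1-o(1)$ as $p\to0$.

### 3.1 Independent arms

With independent arms, the decision to try an arm for the first time is independent of its mean. This keeps $D(A_t)$ small and leads to a proof of the hypothesis of Xu et al. [2026].

**Theorem 2 (Independent arms).** *If the arm means are mutually independent, then every agent satisfies $\overline B_T(\pi)\le\log T$ for all $T\ge1$.*

The leading constant cannot be improved, even for i.i.d. means (see the remark after Lemma B.1).

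### 3.2 Dependent arms

**Theorem 3 (Arbitrary priors).** *For every agent and every $t\ge1$,*
$$B_{\rho_t}\le\log(t+1)+\log\Delta_t+\log\Delta_1+2.$$
*Hence $\overline B_T(\pi)\le\log T+2\log\Delta_T+2$. In particular, every open-ended environment has $\Delta_T\ge e^{\Omega(T)}$.*

No tail or spectral condition is needed. For example, the theorem gives $\overline B_T\le\log T+O(1)$ when the means form a random field on $\mathbb Z^d$ with a finite range of dependence, even if their prior means and variances are unbounded.

One term $\log\Delta$ is expected, because an arm can point to the best of its neighbors. The second is also necessary.

**Theorem 4 (The coefficient two is optimal).** *For every $t\ge2$, there are arbitrarily large $\Delta$ with the following property. Some noiseless bandit with means in $[0,1]$ and $\Delta_t\le\Delta$ admits an agent for which*
$$B_{\rho_s}\ge2\log\Delta-\log\log\Delta-2\log t-16\qquad\text{for all }s\ge2.$$

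The agent in this example follows two pointers, each worth about $\log\Delta$ nats. One might expect a chain of $t$ pointers to be worth $t\log\Delta$. Theorem 3 shows that no chain is worth more than $2\log\Delta+\log(t+1)+2$.

## 4 An Open-Ended Environment with $k$-wise Independent Arms

We now show that the exponential threshold in Theorem 3 is attained. Our example, the *masked bandit*, has uniform arm means, as in the classical model of Berry et al. [1997]. Some of its arms jointly encode the address of a good arm, and a random mask hides this address from every small set of arms. Proofs for this section appear in Appendix B.

We use a standard form of coset coding [Ozarow and Wyner, 1984; Decatur et al., 1999].

**Lemma 5 (Masked code).** *Let $n$ be a positive multiple of $16$. There are a subspace $\mathcal S\subseteq\mathbb F_2^n$ and words $c_1,\dots,c_{2^{n/4}}\in\mathbb F_2^n$ such that:*

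1. *any $n/16$ coordinates of a uniform element of $\mathcal S$ are independent fair bits;*
2. *for $i\ne j$, the cosets $c_i+\mathcal S$ and $c_j+\mathcal S$ are at Hamming distance greater than $n/16$.*

Fix an integer $k\ge2$ and an exponent $\alpha\in(0,1]$. The masked bandit has one block of arms for each power of two $n\ge16k$. The blocks are independent. Block $n$ contains two kinds of arms.

- There are $M_n=2^{\lceil n^\alpha/4\rceil}$ *prize arms* with i.i.d. uniform means on $[0,1]$. Let $J$ be the index of the best one.
- There are $n$ *clue arms*. Draw $S$ uniformly from $\mathcal S$ and set $Y=c_J+S$. Clue $i$ has mean $(Y_i+U_i)/2$, where $Y_i\in\{0,1\}$ is read as a real number and $U_i$ is uniform on $[0,1]$.

The variables $S,U_1,\dots,U_n$ are independent of each other and of the prize means. We allow any noise whose conditional variance is bounded by a constant $\sigma^2>0$. This includes Bernoulli rewards and additive Gaussian noise.

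**Theorem 6 (The threshold is attained).** *In the masked bandit:*

1. *every arm mean is uniform on $[0,1]$, and any $k$ of them are mutually independent;*
2. *$\Delta_t\le16t+2^{4t^\alpha+1}$ for all $t\ge1$;*
3. *some agent attains $\overline B_T=\Omega(T^\alpha)$, and every agent has $\overline B_T=O(T^\alpha)$.*

*For $\alpha=1$, the environment is open-ended.*

Thus mutual independence in Theorem 2 cannot be weakened to $k$-wise independence for any $k$, even for identically distributed arms. Moreover, Theorem 3 has the correct order at every growth rate $T^\alpha$.

### 4.1 Truncated Thompson sampling fails under every schedule

Xu et al. [2026] achieve open-ended learning in their linear bandit with truncated Thompson sampling (TTS). To apply it here, list the arms block by block in increasing order of $n$, with any order inside each block. In round $t$, TTS chooses a level $m_t=m_t(H_t)$, samples the first $m_t$ means from their exact posterior, and pulls the arm with the largest sample.

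**Theorem 7 (TTS failure).** *In the masked bandit with $\alpha=1$, every truncation schedule gives $\overline B_T(\pi_{\mathrm{TTS}})=O(\log T)$.*

The reason is that TTS rarely pulls a clue from a large block, since such an arm is very unlikely to be the best.

### 4.2 A decoding agent achieves open-ended learning

Let $h=\lceil2^{23}\sigma^2\rceil$. The agent $\pi_{\mathrm{dec}}$ visits the blocks in increasing order. In block $n$ it takes three steps.

1. It pulls each clue $h$ times. It sets $\widehat Y_i=1$ if the average reward of clue $i$ exceeds $1/2$, and $\widehat Y_i=0$ otherwise.
2. It finds an index $\widehat J\le M_n$ whose coset $c_{\widehat J}+\mathcal S$ is nearest to $\widehat Y$.
3. It pulls prize $\widehat J$ for $hn$ rounds.

**Theorem 8 (Decoding success).** *For all $T$ after the first block is completed,*
$$\overline B_T(\pi_{\mathrm{dec}})\ge\frac{T^\alpha}{2^{17}h}-\frac14.$$

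The growth rate does not depend on $k$. We have not optimized the numerical constants.

## 5 Discussion

### 5.1 Related work

**Open-ended bandits.** The bit-equivalent, the bound for i.i.d. arms, the independence hypothesis, and TTS are due to Xu et al. [2026]. Russo and Van Roy [2018] showed that Thompson sampling can neglect informative actions that are unlikely to be optimal. Theorem 7 shows that this effect can prevent open-ended learning, whatever the truncation schedule.

**Information used in selection.** Russo and Zou [2020] bound selection bias by mutual information. For the maximum of independent Gaussians, they also prove a converse in terms of squared error, up to constant factors. Lemma 1 is a converse of a different kind: it allows arbitrary priors and selection rules, and its loss is additive. Adaptivity gaps for stochastic probing [Asadpour and Nazerzadeh, 2016] replace an adaptive search by a nonadaptive one, but lose a constant fraction of the reward. Such a loss is too large here, since $B_\rho$ can diverge at a finite reward level.

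**Techniques.** The functions $f_a$ are the reduced form of an allocation rule in auction theory [Border, 1991]. The exponential form of information-minimizing rules is classical [Csiszár, 1975; Matějka and McKay, 2015]. Our analysis of these rules uses their familiar representation as a race of exponential clocks, which also underlies Li and El Gamal [2018]. Theorem 4 uses a rescaled version of Špalek's [2008] dual polynomial for OR. We read that polynomial as a pair of locally indistinguishable distributions, following Bogdanov et al. [2016].

### 5.2 Conclusion and limitations

Weak coupling does prevent open-ended learning, provided that coupling is measured across as many arms as the agent has rounds. Subexponential dependence degree rules out open-endedness, and no fixed order of independence does.

Exponential degree is necessary but not sufficient: infinitely many copies of one random arm have infinite degree and are not open-ended. Theorems 3 and 4 determine the coefficient of $\log\Delta$, but leave a gap of order $\log t+\log\log\Delta$. Theorem 7 concerns truncations of the stated ordering, and it does not exclude other learning targets.

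## References

A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.

D. Berry, R. Chen, A. Zame, D. Heath, and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

K. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 1999.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

F. Matějka and A. McKay. Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review*, 2015.

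L. Ozarow and A. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, 2020.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

W. Xu, Y. Zhu, and B. Van Roy. An information-theoretic definition for open-ended learning. arXiv:2606.08369, 2026.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

We may assume that $D(A)$ and $c$ are finite. We first prove the information bound for rules of a special form. We then show that such rules approximate any reduced form, and finally we pass to a limit.

**Lemma A.1.** *Let $X=(X_a)_{a\in F}$ be a finite family of finite-valued random variables. Let $w_a=w_a(X_a)>0$ and $Z=\sum_aw_a$, and suppose that $\mathbb P(A=a\mid X)=w_a/Z$. Then $\mathbb I(X;A)\le D(A)+c$, where $D$ and $c$ are defined with $X$ in place of $\theta$.*

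*Proof.* Put $\kappa_a=w_a/Z$, so that $f_a=\mathbb E[\kappa_a\mid X_a]$ and
$$\mathbb I(X;A)-D(A)=\sum_a\mathbb E\Big[\kappa_a\log\frac{\kappa_a}{f_a}\Big].$$
For $s\ge0$, define
$$g_a(s)=\mathbb E[e^{-s(Z-w_a)}\mid X_a],\qquad \varphi(s)=\mathbb E[e^{-sZ}],\qquad \Lambda(s)=\sum_a\mathbb E[1-e^{-sw_a}].$$
The function $\varphi$ decreases from $1$ to $0$, and $\Lambda$ increases from $0$. We have
$$\kappa_a=\int_0^\infty w_ae^{-sZ}\,ds,\qquad f_a=\int_0^\infty w_ae^{-sw_a}g_a(s)\,ds.$$
The log-sum inequality gives
$$\kappa_a\log\frac{\kappa_a}{f_a}\le\int_0^\infty w_ae^{-sZ}\log\frac{e^{-s(Z-w_a)}}{g_a(s)}\,ds\le\int_0^\infty w_ae^{-sZ}\log\frac1{g_a(s)}\,ds.$$
For any deterministic $\beta(s)>0$, we have $\log(1/g_a)\le\log(1/\beta)+\beta/g_a-1$. We also have
$$\sum_a\mathbb E[w_ae^{-sZ}]=-\varphi'(s),\qquad \sum_a\mathbb E\Big[\frac{w_ae^{-sZ}}{g_a(s)}\Big]=\sum_a\mathbb E[w_ae^{-sw_a}]=\Lambda'(s),$$
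where the second identity follows by conditioning on $X_a$. Therefore
$$\mathbb I(X;A)-D(A)\le\int_0^\infty(-\varphi')\log\frac1\beta\,ds+\int_0^\infty\beta\Lambda'\,ds-1.\tag{1}$$
Note that $\int_0^\infty(-\varphi')\log(1/\varphi)\,ds=\int_0^1\log(1/u)\,du=1$.

*Independent case.* Here $\varphi=\prod_a\mathbb E[e^{-sw_a}]\le e^{-\Lambda}$. Take $\beta=\varphi$. The first integral in (1) equals $1$, and the second is at most $\int_0^\infty e^{-\lambda}\,d\lambda=1$.

*General case.* Write $\Delta=\Delta_1$ and fix $s>0$. Given $X$, draw independent Bernoulli variables $\xi_a$ with means $1-e^{-sw_a}$, and let $Q=\sum_a\xi_a$. Then $\mathbb P(Q=0)=\varphi$ and $\mathbb E[Q]=\Lambda$.

If $b\notin N[a]$, then $\mathbb E[\xi_a\xi_b]=\mathbb E[\xi_a]\mathbb E[\xi_b]$. Otherwise, $\mathbb E[\xi_a\xi_b]\le\mathbb E[\xi_a]$. Hence $\mathbb E[Q^2]\le\Lambda^2+\Delta\Lambda$, and Cauchy–Schwarz yields
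$$\varphi\le1-\frac{(\mathbb E Q)^2}{\mathbb E[Q^2]}\le\frac{\Delta}{\Delta+\Lambda}.$$
Take $\beta=\varphi^2/\Delta$. The first integral in (1) equals $2+\log\Delta$, and the second is at most $\int_0^\infty\Delta(\Delta+\lambda)^{-2}\,d\lambda=1$. ∎

*Proof of Lemma 1.* Discard the arms with $p_a=0$ and number the others $1,2,\dots$. Let
$$\psi_a(u)=u\log(u/p_a)-u+p_a.$$
This function is nonnegative, continuous, and convex on $[0,1]$, and it vanishes at $p_a$. We have $D(A)=\sum_a\mathbb E[\psi_a(f_a)]$. A rule that selects $a$ with probability $\kappa_a(\theta)$, where $\mathbb E[\kappa_a]=p_a$, has mutual information $\sum_a\mathbb E[\psi_a(\kappa_a)]$.

*Step 1: discretization.* Fix successively finer finite partitions $\mathcal P_m$ of $\mathbb R$ that together generate the Borel sets. For $a\le m$, let $X_a$ be the cell of $\mathcal P_m$ containing $\theta_a$. If there are arms $a>m$, merge them into one symbol $0$, with $X_0$ constant and $p_0=\sum_{a>m}p_a$. The family $X$ inherits the independence hypotheses on $\theta$.

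Let $\widehat A$ be $A$ after this merging, and consider the rule
$$u_a(X)=(1-1/m)\,\mathbb P(\widehat A=a\mid X)+p_a/m.$$
It is strictly positive and has marginals $p_a$. For $1\le a\le m$,
$$\mathbb E[u_a\mid X_a]=(1-1/m)\,\mathbb E[f_a\mid X_a]+p_a/m.$$
Symbol $0$ contributes nothing to $D$. By Jensen's inequality, the value of $D$ for this rule is therefore at most $D(A)$.

*Step 2: entropy maximization.* Consider all rules $v$ on the support of $X$ that satisfy $\mathbb E[v_a\mid X_a]=\mathbb E[u_a\mid X_a]$ for every $a$. They form a compact polytope, and they all have the same value of $D$. Choose one that maximizes $-\sum_a\mathbb E[v_a\log v_a]$.

This maximizer is strictly positive. Otherwise a small move toward $u$ would increase the objective, because $-x\log x$ has infinite slope at zero. The Lagrange conditions for the linear equality constraints then give
$$\log v_a(x)=\lambda_a(x_a)+\eta(x)$$
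for some functions $\lambda_a$ and $\eta$. Thus $v$ has the form in Lemma A.1, and its mutual information is at most $D(A)+c$.

Whenever $v$ outputs $0$, replace the output by an independent draw of an arm $a>m$ with probability $p_a/p_0$. This does not change the mutual information. We obtain a rule $\kappa^m(\theta)$ on the original arms with
$$\mathbb E[\kappa^m_a]=p_a,\qquad\sum_a\mathbb E[\psi_a(\kappa_a^m)]\le D(A)+c.\tag{2}$$
For every arm $a$, every cell $C$ of any of the partitions, and all large $m$, this rule also satisfies
$$\big|\mathbb E[\kappa^m_a\mathbf 1\{\theta_a\in C\}]-\mathbb P(A=a,\theta_a\in C)\big|\le1/m.\tag{3}$$

*Step 3: the limit.* The rules $\kappa^m$ lie in the unit ball of the Hilbert space of square-integrable $\ell^2$-valued functions of $\theta$. By weak compactness and Mazur's lemma, there are finite convex combinations of $\{\kappa^m:m\ge j\}$ that converge in norm as $j\to\infty$. Along a subsequence they also converge almost surely. Call the limit $\kappa$.

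We have $\kappa_a\ge0$, $\sum_a\kappa_a\le1$, and $\mathbb E[\kappa_a]=p_a$. Hence $\sum_a\kappa_a=1$ almost surely, and $\kappa$ defines a random arm $A'$. Convexity, Fatou's lemma, and (2) give $\mathbb I(\theta;A')\le D(A)+c$.

By (3), $\mathbb P(A'=a,\theta_a\in C)=\mathbb P(A=a,\theta_a\in C)$ for every cell $C$. The cells and the empty set form a generating $\pi$-system, so the equality holds for all Borel sets $C$. ∎

### A.2 Proofs of Theorems 2 and 3

The first action is independent of $\theta$, so $B_{\rho_0}=0$. For $t\ge1$, Lemma 1 gives
$$B_{\rho_t}\le D(A_t)+c.\tag{4}$$
Fix $t\ge1$ with $\Delta_t<\infty$, and fix a $t$-local dependency graph that attains $\Delta_t$. Let $F_{a,s}$ be the event that the agent first pulls an arm of $N[a]$ in round $s$.

**Lemma A.2.** *For $s\le t$, the event $F_{a,s}$ is independent of $\theta_a$, and $\sum_a\mathbb P(F_{a,s})\le\Delta_t$.*

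*Proof.* The event $F_{a,s}$ is a countable disjoint union of events $\{A_0=a_0,\dots,A_s=a_s\}$ with $a_0,\dots,a_{s-1}\notin N[a]$ and $a_s\in N[a]$. Given $\theta$, the probability of such an event is an integral of the agent's action probabilities against the reward laws of $a_0,\dots,a_{s-1}$. It is thus a function of at most $t$ means outside $N[a]$, and these are jointly independent of $\theta_a$. Summing over the sequences gives $\mathbb P(F_{a,s}\mid\theta_a)=\mathbb P(F_{a,s})$.

For the second claim, $F_{a,s}$ implies $a\in N[A_s]$. So at most $\Delta_t$ of these events occur in round $s$. ∎

*Proof of Theorem 3.* Define $f_a$ and $p_a$ from $A_t$. The event $A_t=a$ implies $F_{a,s}$ for some $s\le t$. By Lemma A.2,
$$f_a\le x_a:=\sum_{s=0}^t\mathbb P(F_{a,s}),\qquad\sum_ax_a\le(t+1)\Delta_t.$$
Jensen's inequality gives
$$D(A_t)\le\sum_ap_a\log\frac{x_a}{p_a}\le\log\big((t+1)\Delta_t\big).$$
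The first claim now follows from (4). The others follow by averaging over $t<T$ and using monotonicity of $\Delta_t$. ∎

*Proof of Theorem 2.* Use the empty graph, so that $N[a]=\{a\}$. We separate first pulls from repeated pulls by writing $f_a=y_a+z_a$, where
$$y_a=\mathbb P(F_{a,t}),\qquad z_a=\mathbb P(A_t=a\text{ and }a\text{ was pulled before round }t\mid\theta_a).$$
By Lemma A.2, $z_a\le x_a:=\sum_{s<t}\mathbb P(F_{a,s})$ and $\sum_ax_a\le t$.

Put $q_a=\mathbb E[z_a]$ and $q=\sum_aq_a\le1$. Then $p_a=y_a+q_a$, and the log-sum inequality gives $f_a\log(f_a/p_a)\le z_a\log(z_a/q_a)$. Terms with $q_a=0$ are read as zero. A second application of the inequality gives
$$D(A_t)\le\sum_aq_a\log\frac{x_a}{q_a}\le q\log\frac tq.$$
The right side is at most $\log t$ for $t\ge3$, and at most $t/e$ for $t\in\{1,2\}$.

We claim that
$$B_{\rho_t}\le1+D(A_t)\le(t+1)\log(t+1)-t\log t.$$
For $t\ge3$, this holds because the right side equals $\int_t^{t+1}(1+\log s)\,ds$. For $t=1$, we have $1+1/e<1.37<2\log2$. For $t=2$, we have $1+2/e<1.74<3\log3-2\log2$. Summing over $1\le t<T$ gives $T\,\overline B_T(\pi)\le T\log T$. ∎

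### A.3 Proof of Theorem 4

The following lemma adapts the construction of Špalek [2008].

**Lemma A.3.** *Let $t,\ell\ge2$ be integers and let $m=t^2\ell$. There are permutation-invariant laws $\mu$ and $\nu$ on $\{0,1\}^m$ that agree on every set of $t$ coordinates and have the following properties. Under $\mu$, the Hamming weight is never zero, and it equals one with probability at least $1-7/\ell$. Under $\nu$, it equals zero with probability at least $1-7/\ell$.*

*Proof.* Consider the $t+2$ points $\mathcal Z=\{1\}\cup\{j^2\ell:0\le j\le t\}$, and put
$$\omega_z=\prod_{y\in\mathcal Z\setminus\{z\}}(z-y)^{-1}.$$
For a polynomial $P$ of degree at most $t$, the sum $\sum_z\omega_zP(z)$ is the coefficient of $x^{t+1}$ in its Lagrange interpolant. The sum is therefore zero.

For $1\le j\le t$, we have $\prod_{0\le i\le t,\,i\ne j}|j^2-i^2|=(t-j)!\,(t+j)!/2$. Hence
$$\frac{|\omega_{j^2\ell}|}{|\omega_0|}=\frac{2\,(t!)^2}{(j^2\ell-1)(t-j)!\,(t+j)!}\le\frac4{j^2\ell}.$$
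These ratios sum to at most $7/\ell$.

Taking $P=1$ shows that the positive and negative parts of $\omega$ have the same total mass. This mass is at least $|\omega_0|$, and $\omega_0$ and $\omega_1$ have opposite signs. Normalize the two parts. Use the part containing $1$ as the weight distribution of $\mu$, and the part containing $0$ as that of $\nu$. Given the weight, choose the vector uniformly.

The claimed probabilities follow from the bound on the ratios. The probability of a fixed pattern on $t$ coordinates is a polynomial of degree at most $t$ in the weight, so it is the same under both laws. ∎

*Proof of Theorem 4.* Let $m=t^2\ell$, with $\ell$ large enough that $K=\lfloor\ell/\log m\rfloor\ge1$. Note that $K\le m$. Put $\Delta=m+2$.

*The environment.* Draw $J$ uniformly from $\{1,\dots,K\}$. Given $J$, draw independent rows $X_1,\dots,X_K\in\{0,1\}^m$, with $X_J\sim\mu$ and $X_j\sim\nu$ for $j\ne J$. Independently for each row, let $P_j$ be a uniformly chosen position of a one in $X_j$. If the row is zero, let $P_j$ be uniform on $\{1,\dots,m\}$.

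There is a root arm with mean $J/(K+1)$. Row $j$ has a pointer arm with mean $P_j/(m+1)$, and $m$ prize arms with means $X_{j,1},\dots,X_{j,m}$.

*The degree.* Make each row, including its pointer, a clique. Join the root to every pointer. Then $|N[a]|\le m+2$ for all $a$.

The non-neighbors of the root are the prizes. The joint law of any $t$ prizes does not depend on $J$, by Lemma A.3.

Now take an arm in row $j$, and condition on $J$ and on all arms in the other rows. If the arm is a prize, its law is the common one-coordinate marginal of $\mu$ and $\nu$. If it is the pointer, then $P_j$ is uniform by permutation invariance. In both cases the arm is independent of all its non-neighbors. Thus $\Delta_t\le\Delta$.

*The bit-equivalent.* The agent pulls the root, then the pointer of row $J$, and then prize $(J,P_J)$ forever. So $\rho_s=1$ for all $s\ge2$.

Let $A$ be any random arm with $\mathbb E[\theta_A]\ge1$. Almost surely, $A$ is a prize with mean one. Let $E$ be the event that exactly one such prize exists. Then
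$$\mathbb P(E)\ge1-7K/\ell\ge1-7/\log m.$$
Given $E$, the arm $A$ is a function of $\theta$, and by symmetry it is uniform on the $Km$ prizes. Since $E$ is determined by $\theta$ and $Km\le m^2$,
$$\mathbb I(\theta;A)\ge\mathbb I(\theta;A\mid\mathbf 1_E)\ge\mathbb P(E)\log(Km)\ge\log(Km)-14.$$
Finally, $K\ge m/(2t^2\log m)$ and $2\log m\ge2\log\Delta-1$. These give the stated bound on $B_1$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 5

We use the greedy Gilbert–Varshamov argument twice. By the binary entropy bound, a Hamming ball of radius $n/16$ has at most $2^{0.34n}$ points.

Choose $v_1,\dots,v_n\in\mathbb F_2^{3n/8}$ in turn, so that none is a sum of fewer than $n/16$ earlier vectors, including the empty sum. Each choice excludes at most $2^{0.34n}<2^{3n/8}$ vectors. Any $n/16$ of the chosen vectors are linearly independent. Hence
$$\mathcal S=\{(\langle v_i,z\rangle)_{i\le n}:z\in\mathbb F_2^{3n/8}\}$$
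has the first property.

Next choose each $c_j$ at distance greater than $n/16$ from all earlier cosets. Each choice excludes at most $2^{n/4}\,2^{3n/8}\,2^{0.34n}<2^n$ words. Since $\mathcal S$ is a subspace, the second property follows. ∎

### B.2 Proof of Theorem 8

**Lemma B.1.** *If every arm mean is uniform on $[0,1]$, then $B_\rho\ge\log\frac1{1-\rho}-1$ for all $\rho<1$.*

*Proof.* Let $\mathbb E[\theta_A]\ge\rho$ and $\lambda=1/(1-\rho)$. Under the product of the marginal laws of $\theta$ and $A$, the variable $\theta_A$ is uniform. The Donsker–Varadhan inequality, applied to $-\lambda(1-\theta_A)$, gives
$$\mathbb I(\theta;A)\ge-\lambda(1-\rho)-\log\int_0^1e^{-\lambda u}\,du\ge-1+\log\lambda.\qquad∎$$

*Remark.* Consider noiseless i.i.d. uniform arms. Let an agent try fresh arms on a fixed schedule containing $(1+o(1))\,t/\log t$ of the first $t$ rounds, and otherwise pull the best arm seen. The best of $m$ arms has expected mean $1-1/(m+1)$. Lemma B.1 then gives $\overline B_T\ge(1-o(1))\log T$, so Theorem 2 is asymptotically tight.

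*Proof of Theorem 8.* Fix a block $n$, and condition on $J$ and $Y$. The mean of clue $i$ is within $2^{-8}$ of $1/2$ with probability $2^{-7}$. By Chebyshev's inequality, its average reward differs from its mean by at least $2^{-8}$ with probability at most $2^{16}\sigma^2/h\le2^{-7}$. So $\widehat Y_i\ne Y_i$ with probability at most $1/64$.

These errors are conditionally independent. By Hoeffding's inequality, more than $n/32$ of them occur with probability at most $e^{-n/2048}$. If at most $n/32$ occur, Lemma 5 gives $\widehat J=J$.

Consequently, each of the $hn$ rounds spent on prize $\widehat J$ satisfies
$$1-\rho_t\le\frac1{M_n+1}+e^{-n/2048}\le2e^{-n^\alpha/2048}.$$
By Lemma B.1, $B_{\rho_t}\ge n^\alpha/2^{11}-2$ in those rounds.

Let $n$ be the last block completed by time $T$. Block $n$ takes $2hn$ rounds and the block indices double, so $T<8hn$. Since bit-equivalents are nonnegative,
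$$\overline B_T(\pi_{\mathrm{dec}})\ge\frac{hn}T\max\Big\{0,\frac{n^\alpha}{2^{11}}-2\Big\}\ge\frac{n^\alpha}{2^{14}}-\frac14\ge\frac{T^\alpha}{2^{17}h}-\frac14.\qquad∎$$

### B.3 Proof of Theorem 6

Condition on the prize means of block $n$. By Lemma 5, any $n/16$ coordinates of $Y$ are independent fair bits. The corresponding clue means are therefore i.i.d. uniform on $[0,1]$. It follows that any $n/16$ arms of the block have i.i.d. uniform means. Since the blocks are independent and $n\ge16k$, the first claim holds.

For the second claim, make each block with $n\le16t$ a clique, and add no other edges. Every remaining block has $n/16\ge t+1$, so each of its arms is independent of any $t$ other arms. This is thus a $t$-local dependency graph. Each clique has size
$$n+M_n\le16t+2^{4t^\alpha+1}.$$

The third claim follows from Theorems 8 and 3. ∎

### B.4 Proof of Theorem 7

We may suppose that TTS samples the whole vector from the posterior and uses its first $m_t$ coordinates. Averaged over the history, this sample has the prior law.

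Suppose TTS pulls a clue from a block $n$ other than the first. Its truncation then includes all of block $n/2$. The sampled mean of that clue must therefore be at least as large as those of the $2^{n/8}$ prizes in block $n/2$. Under the prior, each fixed clue has this property with probability $1/(2^{n/8}+1)$. Hence, in every round $s$ and under every schedule,
$$\mathbb P(A_s\text{ is a clue of block }n)\le n2^{-n/8}.$$

Fix $t$. Choose $L=O(\log(t+2))$, at least as large as the first block index, such that
$$(t+1)\sum_{n>L}n2^{-n/8}\le\frac14.$$
Call an arm *early* if its block has $n\le L$, and *late* otherwise. The number of early arms is $N_0=(t+2)^{O(1)}$, with constants depending only on $k$. With probability at least $3/4$, no late clue is pulled in rounds $0,\dots,t$.

For a late prize $a$, let $G_{a,s}$ be the event that $a$ is first pulled in round $s$ and no late clue was pulled earlier. Given $\theta$, the probability of this event depends only on the early arms and the other late prizes. Those means are jointly independent of $\theta_a$, so $G_{a,s}$ is independent of $\theta_a$. Moreover, $\sum_a\sum_{s\le t}\mathbb P(G_{a,s})\le t+1$. A union bound gives
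$$\mathbb P(\theta_{A_t}>1-\varepsilon)\le\frac14+(N_0+t+1)\varepsilon.$$

Take $\varepsilon=1/(4(N_0+t+1))$. Then $1-\rho_t\ge\varepsilon/2=1/m$, where $m=8(N_0+t+1)$. The best of $m$ fixed prize arms has expected mean $1-1/(m+1)\ge\rho_t$, and its index has entropy $\log m$. Therefore
$$B_{\rho_t}\le\log m=O(\log(t+2)).$$
Averaging over $t<T$ completes the proof. ∎
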